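\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Caps}{\mathcal{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\title[BvM for the Calder\'on problem with unknown electrodes]{A Bernstein--von Mises theorem for the Calder\'on problem with unknown electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

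\begin{abstract}
We study Bohr's statistical model for the Calder\'on problem with $D$ unknown conductivity values, posed in the unit ball of $\R^d$, and treat the centres and radii of its $M$ round electrodes as further unknowns. For polyhedral (and more general) partitions and $M>(d+1)(d+2)/2$, the information matrix is shown to be invertible almost everywhere precisely when $M(M+1)/2\ge D+dM$. With one more electrode, the data almost always determine conductivity and electrodes globally, up to symmetries of the partition, and a Bernstein--von Mises theorem follows.
\end{abstract}

\maketitle

\section{Introduction}

Frequentist guarantees for Bayesian methods in nonlinear inverse problems usually rest on two analytical facts: the forward map is injective, and the information operator can be inverted (see \cite{Nic23}). For the Calder\'on problem, where nonparametric rates are only logarithmic \cite{AbNi19}, Bohr \cite{Boh23} carried out this programme for conductivities that take constant values $\theta_1,\dots,\theta_D$ on known cells. His data are noisy rows of a symmetric $M\times M$ matrix $G$ of electrode measurements, and he verifies both facts provided that the electrodes are small enough and nearly cover the boundary.

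This proviso says little about where the electrodes are, yet the likelihood cannot be written down without knowing them exactly. We ask whether that knowledge is needed: \emph{does $G$ determine the electrodes along with the conductivity?} A round electrode on the boundary of a ball in $\R^d$ has $d$ parameters, so one has $M(M+1)/2$ numbers from which to find $D+dM$ unknowns. The method of \cite{Boh23}, which approximates the full boundary operator on a fixed parameter space, does not apply, because each new electrode brings new unknowns. Moreover, $G$ vanishes for the homogeneous conductivity, so the electrodes can only be located through their response to the unknown inhomogeneity.

We show that counting dimensions gives the right answer. Apart from a lower bound on $M$ that depends only on $d$, the information matrix is generically invertible as soon as there are as many measurements as unknowns, and one further electrode gives global identifiability. Thus $\sqrt{2D}+O(1)$ electrodes of unknown size and position suffice, even if all of them lie in a small part of the boundary.

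Joint estimation of conductivity and electrodes has been studied numerically \cite{SGA06,DHHS12}, and there is a theory of imperfectly known boundaries for continuum data \cite{KLO05}. We are not aware of an earlier identifiability theorem with finitely many unknown electrodes. For \emph{known} electrodes, finitely many suffice by \cite{LeRi08,Har19}. Alberti, Aroua, Felisi and Santacesaria \cite{AAFS26} recently made this quantitative: for a mollified voxel model in $d=3$ they obtain uniform Lipschitz stability from $O(D^{29/6})$ electrodes. In the continuum model, $2D+1$ random scalar measurements identify the conductivity \cite{APSS26} (building on \cite{Son02}), and a single random input can be enough \cite{ASS26,Har26}. The counts of scalar measurements in this line of work use a fresh, known test function for each measurement. Here about $M^2/2$ measurements share $dM$ parameters, so they cannot be perturbed one at a time.

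Our proof continues $G$ analytically to electrodes of \emph{imaginary radius}. Such an electrode acts as a charged needle reaching into the body. When needles touch a cell, they produce logarithmic singularities that the remaining columns of the Jacobian cannot cancel. This adapts the singular solutions and needles of Isakov \cite{Isa88} and Ikehata \cite{Ike98}; in the plane, continuation in the position of a point electrode appears in \cite{HHH11}. The electrodes are then located by means of the classical wave equation for spherical means. The step from local to global uniqueness is modelled on the fact that vertex-redundantly rigid graphs are globally rigid \cite{Tan15}.

\subsection{Main results}\label{main}

The model is defined in \S\ref{model}. An electrode is a spherical cap, described by its centre and radius $p=(c,r)\in\Caps=S^{d-1}\times(0,\pi)$. The parameter is
\[
\xi=(\theta,p_1,\dots,p_M)\in\Xi_M=(0,\infty)^D\times\Caps^M,
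\]
and the forward map $G=G_M$ takes $\Xi_M$ into the symmetric $M\times M$ matrices. It is invariant under the group $\Sy$ of orthogonal maps that permute the cells. The cells are subject to hypotheses \ref{h1} and \ref{h2} below, both of which hold for pixels, voxels and all other polyhedra. \emph{Generic} means outside a closed set of measure zero.

As in \cite{Boh23}, let $P_\xi$ be the law of $(Y,X)$, where $X$ is uniform on $\{1,\dots,M\}$ and $Y$ is the $X$-th row of $G(\xi)$ plus independent $\mathcal N_M(0,I)$ noise. In local coordinates the score and the information matrix are
\[
\dot\ell_\xi(Y,X)=\sum_j\big(Y^j-G^{Xj}\big)\nabla G^{Xj},\qquad
\N_\xi=\frac1M\sum_{i,j}\nabla G^{ij}\,(\nabla G^{ij})^T,
\]
so that $\rank\N_\xi=\rank dG(\xi)$. Let $M_*$ be the least integer $M$ with
\begin{equation}\label{threshold}
M>\frac{(d+1)(d+2)}2\qquad\text{and}\qquad\frac{M(M+1)}2\ge D+dM.
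\end{equation}

\begin{theorem}\label{rank}
Assume \ref{h1} and \ref{h2}, and let $M>(d+1)(d+2)/2$. Then for generic $\xi\in\Xi_M$,
\[
\rank\N_\xi=\min\Big\{D+dM,\ \frac{M(M+1)}2\Big\}.
\]
In particular, $\N_\xi$ is generically invertible if $M\ge M_*$. If $M<M_*$, a generic $\xi$ lies on a curve along which $G$ is constant and $\theta$ is not.
\end{theorem}

\begin{theorem}\label{global}
Assume \ref{h1} and \ref{h2}, and let $M\ge M_*+1$. Then almost every $\xi\in\Xi_M$ has the following property: if $\xi'\in\Xi_M$ and $G(\xi')=G(\xi)$, then $\xi'=R\xi$ for some $R\in\Sy$.
\end{theorem}

No genericity, and no bound on contrast or electrode size, is imposed on the competitor $\xi'$. For example, with $16$ unknown electrodes on a disc, $\N_\xi$ is generically invertible if and only if $D\le104$, and Theorem \ref{global} applies for $D\le90$.

Next, let $\Pi$ be a prior on $\Xi_M$ whose density $\pi$, with respect to the product of Lebesgue and surface measures, is bounded, compactly supported and continuous almost everywhere. Write $\Pi(\cdot\,|Z_N)$ for the posterior given an i.i.d.\ sample $Z_N=(Y_n,X_n)_{n\le N}$.

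\begin{theorem}\label{bvm}
In the setting of Theorem \ref{global}, the following holds for almost every $\xi_0$ with $\pi(\xi_0)>0$. Fix a chart at $\xi_0$, and let $\mathsf Q_N$ be the restriction to this chart of the normal law $\mathcal N(\Psi_N,N^{-1}\N_{\xi_0}^{-1})$, where $\Psi_N=\xi_0+N^{-1}\sum_n\N_{\xi_0}^{-1}\dot\ell_{\xi_0}(Y_n,X_n)$. Then, as $N\to\infty$,
\[
\Big\|\Pi(\cdot\,|Z_N)-\sum_{R\in\Sy}w_R\,R_*\mathsf Q_N\Big\|_{\mathrm{TV}}\to0\ \text{ in }P_{\xi_0}^N,
\qquad w_R=\frac{\pi(R\xi_0)}{\sum_{R'\in\Sy}\pi(R'\xi_0)}.
\]
\end{theorem}

If the partition has no symmetry, or if the prior excludes the symmetric copies of $\xi_0$, only one Gaussian remains. The marginal posterior of $\theta$ is then asymptotically normal at rate $N^{-1/2}$, and its rescaled covariance is the efficient one, namely the $\theta$-block of $\N_{\xi_0}^{-1}$.

The method also applies to the original model, in which the electrodes are given.

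\begin{theorem}\label{known}
Assume only \ref{h1}. For every $M\ge1$ and generic $\xi$, the $\theta$-block of $\N_\xi$ has rank $\min\{D,M(M+1)/2\}$. If $M(M-1)/2\ge D$, then for almost every $(\theta,\mathbf p)\in\Xi_M$ the equation $G(\theta',\mathbf p)=G(\theta,\mathbf p)$ has only the solution $\theta'=\theta$.
\end{theorem}

Comparing the two thresholds, for large $D$ the price of not knowing the electrodes is about $d$ additional ones.

\begin{remark}[Scope]
Some exceptional set is unavoidable, since at $\theta=(1,\dots,1)$ the data say nothing about the electrodes. We do not describe this set, we give no lower bound for the eigenvalues of $\N_\xi$, and we do not decide when the extra electrode in Theorem \ref{global} can be dropped. The proofs use the geometry of the ball and the normalised relative data \eqref{defG} of \cite{Boh23}. Hypothesis \ref{h2} can be weakened to finiteness of $\Sy$ at a bounded cost; see Remark \ref{weak}.
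\end{remark}

\subsection{A Calder\'on problem with unknown electrodes}\label{model}

Let $\Omega$ be the unit ball of $\R^d$, $d\ge2$. The \emph{cells} $\Omega_1,\dots,\Omega_D$ are disjoint nonempty open sets with closures in $\Omega$. Put $\Omega_0=\Omega\setminus\bigcup_{k\ge1}\bar\Omega_k$ and $\Gamma=\bigcup_{k\ge1}\partial\Omega_k$. Our hypotheses are the following.
\begin{enumerate}[label=(H\arabic*)]
\item\label{h1} There is a closed set $\Sigma$ of zero $(d-1)$-dimensional Hausdorff measure such that, near each point of $\Gamma\setminus\Sigma$, the set $\Gamma$ is a $C^1$ hypersurface whose two sides lie in two different sets among $\Omega_0,\dots,\Omega_D$.
\item\label{h2} Each of $\bar\Omega_1,\dots,\bar\Omega_D$ is preserved by only finitely many $R\in O(d)$.
\end{enumerate}
We assume \ref{h1} throughout, while \ref{h2} is only used in \S\ref{proofs}.

Let $\gamma_\theta$ equal $\theta_k$ on $\Omega_k$ for $k\ge1$, and $1$ elsewhere. Write $\Lambda_\gamma$ for the Dirichlet-to-Neumann operator of $\dv(\gamma\nabla u)=0$. The difference $\tilde\Lambda_\theta=\Lambda_{\gamma_\theta}-\Lambda_1$ is symmetric and smoothing.

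\begin{definition}
For $p=(c,r)\in\Caps$ let $J_p=\{y\in\partial\Omega:y\cdot c>\cos r\}$, and denote its area by $a(p)=a(r)$. Set
\begin{equation}\label{defG}
K_\theta(p,p')=\langle\tilde\Lambda_\theta1_{J_p},1_{J_{p'}}\rangle,\qquad
g_\theta(p,p')=\frac{K_\theta(p,p')}{\sqrt{a(p)a(p')}},\qquad G^{ij}(\xi)=g_\theta(p_i,p_j).
\end{equation}
\end{definition}

These formulas make sense for overlapping caps too. Configurations with disjoint closures in a given open part of $\partial\Omega$ form an open subset of $\Caps^M$, to which all our statements restrict.

The group $O(d)$ acts on $\Caps$ by $R(c,r)=(Rc,r)$. Its subgroup $\Sy$ consists of the maps that permute $\bar\Omega_1,\dots,\bar\Omega_D$, and is finite under \ref{h2}. It acts on $\Xi_M$ by $R\xi=(R\theta,Rp_1,\dots,Rp_M)$, where $\gamma_{R\theta}=\gamma_\theta\circ R^{-1}$. This action preserves $G$ and the reference measure.

\section{Analytical aspects}

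`Analytic' means real analytic. We use freely that an analytic matrix function on a connected manifold attains its maximal rank at generic points.

\subsection{The forward map and its linearisation}

Let $u_f$ be the harmonic extension of a distribution $f$ on $\partial\Omega$. For a square integrable vector field $E$ on $\{\gamma_\theta\ne1\}$, put $T_\theta E=\nabla w$, where $w\in H^1_0(\Omega)$ solves $\dv(\gamma_\theta\nabla w)=-\dv((\gamma_\theta-1)E)$. The operator $T_\theta$ is bounded in $L^2$ and analytic in $\theta$. The $\gamma_\theta$-potential with boundary value $f$ has gradient $(I+T_\theta)\nabla u_f$, so the standard identities for the difference and the derivative of Dirichlet-to-Neumann operators read
\begin{align}
\langle\tilde\Lambda_\theta f,f'\rangle&=\int_\Omega(\gamma_\theta-1)\,(I+T_\theta)\nabla u_f\cdot\nabla u_{f'},\label{diff}\\
\partial_{\theta_k}\langle\tilde\Lambda_\theta f,f'\rangle&=\int_{\Omega_k}(I+T_\theta)\nabla u_f\cdot(I+T_\theta)\nabla u_{f'}.\label{lin}
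\end{align}
They extend from smooth $f,f'$ to distributions by continuity. Testing the equation for $w$ with $w$ gives
\[
\langle\tilde\Lambda_\theta f,f\rangle=\int_\Omega(\gamma_\theta-1)|(I+T_\theta)\nabla u_f|^2+\int_\Omega|T_\theta\nabla u_f|^2.
\]
As a harmonic function whose gradient vanishes on $\Omega_1$ is constant, it follows that
\begin{equation}\label{inj}
\theta\in(1,\infty)^D\ \text{ and }\ \tilde\Lambda_\theta f=0\quad\Longrightarrow\quad f\text{ is constant}.
\end{equation}

We will have to compare a partition with a rotated copy of itself. The required uniqueness statement is of a well-known kind \cite{KoVo85,Isa88}. We include a proof under \ref{h1}, following the localised potentials argument of \cite{Geb08}.

\begin{lemma}\label{unique}
Let $\gamma,\gamma'$ be conductivities as in \S\ref{model}, for possibly different partitions satisfying \ref{h1}. If $\Lambda_\gamma=\Lambda_{\gamma'}$, then $\gamma=\gamma'$ almost everywhere.
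\end{lemma}

\begin{proof}
Suppose that $\kappa=\gamma-\gamma'$ has nonempty essential support $S$, and let $O$ be the component of $\Omega\setminus S$ adjacent to $\partial\Omega$. A closed set of zero $(d-1)$-dimensional measure does not disconnect a domain. Hence $A=(\partial O\cap\Omega)\setminus(\Sigma\cup\Sigma')$ is nonempty; it is contained in $S\cap(\Gamma\cup\Gamma')$.

If some point of $A$ lies on only one of $\Gamma,\Gamma'$, call it $q$. Otherwise take any $q\in A$. In this second case $\partial O\subset\Gamma$ near $q$, so exactly one side of $\Gamma$ lies in $O$ and $\partial O=\Gamma$ near $q$; likewise $\partial O=\Gamma'$. In either case a hypersurface cuts a connected neighbourhood $U$ of $q$ into two sides, with $\kappa=0$ on one and $\kappa=\kappa_0\neq0$ on the other. Exchanging $\gamma$ and $\gamma'$ if necessary, assume $\kappa_0>0$. Let $B$ be a ball compactly contained in the second side, and let $S'=S\setminus U$.

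By Dirichlet's principle for $\gamma'$, every $\gamma$-potential $u\in H^1(\Omega)$ satisfies
\[
0\ge\int_\Omega\kappa|\nabla u|^2\ge\kappa_0\int_B|\nabla u|^2-\|\kappa\|_\infty\int_{S'}|\nabla u|^2.
\]
So there is $E'\in L^2(S';\R^d)$ with $\int_B\partial_1u=\int_{S'}E'\cdot\nabla u$ for all such $u$. Put $E=e_11_B-E'1_{S'}$, and let $w\in H^1_0(\Omega)$ satisfy $\int\gamma\nabla w\cdot\nabla\varphi=\int E\cdot\nabla\varphi$ for $\varphi\in H^1_0(\Omega)$. Both sides vanish when $\varphi$ is a $\gamma$-potential, so the identity holds for all $\varphi\in H^1(\Omega)$. Thus $w$ has zero Cauchy data and vanishes near $\partial\Omega$.

A solution that vanishes on one side of $\Gamma\setminus\Sigma$ is harmonic across it. Therefore $w=0$ on the connected set $(O\cup U)\setminus(\bar B\cup\Sigma)$. Testing with a function that equals $z_1$ near $\bar B$ and is supported in a slightly larger ball now gives $|B|=\gamma|_B\int_B\partial_1w=0$, which is absurd.
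\end{proof}

\subsection{Caps of imaginary radius}

Let $P(z,y)=(1-|z|^2)/|z-y|^d$, and write $u_{c,r}$ for the harmonic extension of $1_{J_{(c,r)}}$. In polar coordinates about $c$,
\begin{equation}\label{polar}
\frac{u_{c,r}(z)}{r^{d-1}}=\frac1{|S^{d-1}|}\int_0^1\!\!\int_{S^{d-1}\cap c^\perp}P(z,c\cos r\tau+\omega\sin r\tau)\Big(\frac{\sin r\tau}r\Big)^{d-2}d\omega\,d\tau.
\end{equation}
The right side is analytic on $S^{d-1}\times\R\times\Omega$ and even in $r$. In particular, $K_\theta$, $g_\theta$ and $G$ are jointly analytic in all their arguments. Similarly, $r^{1-d}a(r)$ is a positive analytic function of $s=r^2\in(-\infty,\pi^2)$. Define
\[
E_{c,s}=r^{-(d-1)/2}a(r)^{-1/2}\,\nabla u_{c,r},\qquad s=r^2\in(0,\pi^2).
\]

Put $\lambda=(d-2)/2$. For $0<|x|<1$ let $x^*=x/|x|^2$, and call the segment $[x,x^*]$ the \emph{needle} with tip $x$. For $z$ off the needle, set
\begin{equation}\label{needle}
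v_x(z)=\int_0^1\big(\sigma(1-\sigma)\big)^\lambda\,\Phi\big(x+\sigma(x^*-x),z\big)\,d\sigma,\qquad
\Phi(y,z)=\frac{|y|^2-|z|^2}{|y|\,|y-z|^d}.
\end{equation}
We identify a pair $(c,s)$ with $s<0$ with the tip $x=e^{-\sqrt{-s}}c$. For compact $Q\subset\Omega$, let $\mathcal U(Q)$ consist of $S^{d-1}\times[0,\pi^2)$ and all pairs with $s<0$ whose needle misses $Q$. This is a connected open subset of $S^{d-1}\times\R$.

\begin{lemma}\label{continuation}
The map $(c,s)\mapsto E_{c,s}\in L^2(Q;\R^d)$ extends analytically to $\mathcal U(Q)$. For $s<0$ it equals $\nabla v_x$ times a positive analytic function of $s$.
\end{lemma}

\begin{proof}
By \eqref{polar}, the function $r^{1-d}u_{c,r}$ extends analytically across $s=0$, uniformly on a ball about the origin containing $Q$. We identify the extension from its expansion in $z$. Write $P(z,c)=\sum_nP_n(z,c)$ with $P_n$ homogeneous of degree $n$ in $z$. The Funk--Hecke formula gives $u_{c,r}=\sum_n\alpha_n(r)P_n(\cdot,c)$, and we claim that
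\begin{equation}\label{mehler}
\alpha_n(r)=C_d\int_{-r}^r\cos\big((n+\lambda)\varphi\big)(\cos\varphi-\cos r)^\lambda\,d\varphi,
\end{equation}
with $C_d>0$ independent of $n$. For $d=2$ this is immediate. For $d\ge3$, we have $\alpha_n(0)=0$, and $\alpha_n'(r)$ is a fixed positive multiple of the left side of the Dirichlet--Mehler formula for Gegenbauer polynomials \cite[(18.10.1)]{DLMF},
\[
\frac{C_n^\lambda(\cos r)}{C_n^\lambda(1)}\sin^{2\lambda}r=c_\lambda\sin r\int_0^r\cos\big((n+\lambda)\varphi\big)(\cos\varphi-\cos r)^{\lambda-1}d\varphi,\qquad c_\lambda>0.
\]
Integration in $r$ gives \eqref{mehler}.

Substitute $\varphi=r\tau$ in \eqref{mehler}, and note that $(\cos r\tau-\cos r)/r^2$ is $1-\tau^2$ times a positive analytic function of $(s,\tau)$. We may therefore put $r=i\varrho$ in $r^{1-d}\alpha_n(r)$. Summing over $n$, the extension at $s=-\varrho^2$ is, for small $\varrho>0$,
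\[
C_d\,\varrho^{1-d}\int_{-\varrho}^\varrho(\cosh\varrho-\cosh\tau)^\lambda e^{\lambda\tau}P(e^\tau z,c)\,d\tau.
\]
With $y=e^{-\tau}c$ and $x=e^{-\varrho}c$ we have
\[
e^{\lambda\tau}P(e^\tau z,c)=|y|^{\lambda+1}\Phi(y,z),\qquad 2|y|(\cosh\varrho-\cosh\tau)=(|y|-|x|)(|x^*|-|y|).
\]
The substitution $y=x+\sigma(x^*-x)$ thus turns the integral into $v_x(z)$ times a positive analytic function of $\varrho>0$. Finally, $v_x(z)$ is jointly analytic as long as $z$ is off the needle.
\end{proof}

\subsection{A logarithmic singularity}

Call $q\in\partial\Omega_k\setminus\Sigma$ \emph{exposed} if the ray $\{\tau q:\tau>1\}$ misses $\bar\Omega_k$ and $q\cdot\nu>0$, where $\nu$ is the outer unit normal of $\Omega_k$ at $q$. Fix such a point, and let $x\mapsto W_x\in L^2(\Omega_k;\R^d)$ be any $C^1$ map defined near $q$. A point $x$ near $q$ is \emph{admissible} if its needle misses $\bar\Omega_k$. For admissible $x,x'$ put
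\[
H(x,x')=\int_{\Omega_k}(\nabla v_x+W_x)\cdot(\nabla v_{x'}+W_{x'}).
\]

\begin{proposition}\label{independent}
Let $A_{ij}$, $1\le i\le j\le M$, be analytic near $(q,\dots,q)\in(\R^d)^M$. If
\[
\sum_{i\le j}A_{ij}(x_1,\dots,x_M)\,H(x_i,x_j)=0
\]
for all admissible $x_1,\dots,x_M$ near $q$, then every $A_{ij}$ vanishes near $(q,\dots,q)$.
\end{proposition}

The proof rests on the behaviour of $H$ along the normal $x(t)=q+t\nu$.

\begin{lemma}\label{log}
The point $x(t)$ is admissible for small $t>0$. Let $h(t,t')=H(x(t),x(t'))$. There are $c_0>0$ and numbers $l_\eps=O(|\log\eps|)$ such that, for all $t,t'>0$,
\[
h(\eps t,\eps t')=l_\eps-c_0\log(t+t')+o(1)\qquad\text{as }\eps\downarrow0.
\]
\end{lemma}

\begin{proof}
\emph{Bounds.} Let $b=q^*-q$, so that $b\cdot\nu>0$. The points of the needle with tip $x(t)$ are $y=q+t\nu+\sigma b+O(\sigma t)$, $0\le\sigma\le1$. For small $t$, the vectors $y-q$ have length comparable to $t+\sigma$ and lie in a fixed cone $\{\zeta\cdot\nu\ge c_1|\zeta|\}$ with $c_1>0$. On the other hand, $(z-q)\cdot\nu\le o(|z-q|)$ as $z\to q$ in $\bar\Omega_k$, and $[q,q^*]$ meets $\bar\Omega_k$ only at $q$. Hence
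\begin{equation}\label{cone}
|y-z|\gtrsim t+\sigma+|z-q|,\qquad z\in\bar\Omega_k,
\end{equation}
which proves admissibility. From
\[
\Phi(y,z)=\frac{2y}{|y|}\cdot\frac{y-z}{|y-z|^d}-\frac{|y-z|^{2-d}}{|y|}
\]
we get $|\nabla_z\Phi|\lesssim|y-z|^{-d}$ and $|\nabla_y\nabla_z\Phi|\lesssim|y-z|^{-d-1}$. Put $V_t=\nabla v_{x(t)}$ and $\dot V_t=\partial_tV_t$. Since $\lambda+1-d=-d/2$, integration in $\sigma$ gives, on $\Omega_k$,
\begin{equation}\label{bounds}
|V_t(z)|\lesssim(t+|z-q|)^{-d/2},\qquad|\dot V_t(z)|\lesssim(t+|z-q|)^{-d/2-1}.
\end{equation}
In particular, $\|V_t\|_{L^2}^2=O(|\log t|)$ and $\|\dot V_t\|_{L^2}=O(1/t)$.

\emph{Blow-up.} Let $\Phi_0(\zeta)=-2\,b\cdot\zeta/(|b||\zeta|^d)$ and
\[
V(\zeta)=\int_0^\infty\sigma^\lambda\,\nabla\Phi_0(\zeta-\sigma b)\,d\sigma.
\]
Off the ray $[0,\infty)b$, this field is smooth, curl free, divergence free and homogeneous of degree $-d/2$. Also $V(-b)\cdot b>0$, as the integrand is positive there. Rescaling $\sigma$ in \eqref{needle} and using \eqref{cone} for domination, we find for $\zeta\cdot\nu<0$ that
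\[
\eps^{d/2}V_{\eps t}(q+\eps\zeta)\to V(\zeta-t\nu),\qquad
\eps^{d/2+1}\dot V_{\eps t}(q+\eps\zeta)\to-\partial_\nu V(\zeta-t\nu).
\]
The indicator of $(\Omega_k-q)/\eps$ converges almost everywhere to that of $\{\zeta\cdot\nu<0\}$. By \eqref{bounds} and dominated convergence,
\begin{equation}\label{limit}
\eps\,(\partial_1h)(\eps t,\eps t')\to I(t,t'):=-\int_{\zeta\cdot\nu<0}\partial_\nu V(\zeta-t\nu)\cdot V(\zeta-t'\nu)\,d\zeta,
\end{equation}
and the left side is bounded locally uniformly in $t,t'>0$. The terms containing $W$ do not contribute to the limit. Indeed, $\eps\dot V_{\eps t}$ is bounded in $L^2$ and tends to zero pointwise, hence weakly, while $W_{x(\eps t')}$ converges strongly. The other such terms are $O(\eps|\log\eps|^{1/2})$.

\emph{Evaluation.} The function $\psi=V\cdot\nu$ is harmonic and $\nabla\psi=\partial_\nu V$. By the divergence theorem,
\[
I(t,t')=-\int_{\nu^\perp}\psi(\zeta-t\nu)\,\psi(\zeta-t'\nu)\,d\zeta.
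\]
Green's second identity in the half-space gives $\partial_tI=\partial_{t'}I$. In both steps the boundary terms at infinity vanish by homogeneity. As $I$ is homogeneous of degree $-1$, we conclude that $I=-c_0/(t+t')$ with $c_0\ge0$. If $c_0=0$, then taking $t=t'$ shows that $\psi=0$ in the half-space. So $\partial_\nu V=0$ there, and $V=0$ by decay, contradicting $V(-b)\ne0$.

Finally, put $l_\eps=h(\eps/2,\eps/2)$, and integrate \eqref{limit} and its counterpart in $t'$ from $(1/2,1/2)$ to $(t,t')$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{independent}]
Suppose that the germs $A_{ij}$ are not all zero. Write $x_i=q+t_i\nu+\eta y_i$, with $y_i\perp\nu$ fixed so that they are not all zero as functions of $(t,\eta)\in\R^M\times\R$. Divide the relation by the largest power of $\eta$ that divides every $A_{ij}$, and let $\eta\to0$ with $t_i>0$ fixed. Since admissibility is an open condition, we obtain
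\[
\sum_{i\le j}B_{ij}(t)\,h(t_i,t_j)=0
\]
for small $t_i>0$, where the $B_{ij}$ are analytic near $0$ and not all zero. Let $n$ be the lowest degree occurring in their Taylor series, and let $\beta_{ij}$ be their parts of degree $n$. Replace $t$ by $\eps t$ and divide by $\eps^n$. As $\eps l_\eps\to0$, Lemma \ref{log} gives
\[
c_0\sum_{i\le j}\beta_{ij}(t)\log(t_i+t_j)=\lim_{\eps\downarrow0}\,l_\eps\sum_{i\le j}\beta_{ij}(t),\qquad t\in(0,\infty)^M.
\]
The right side is a limit of multiples of one polynomial, hence a polynomial. The hyperplanes $\{t_i+t_j=0\}\subset\mathbb C^M$, $i\le j$, are distinct. Continuing the identity along a loop around just one of them adds $2\pi\sqrt{-1}\,c_0\beta_{ij}$ to the left side and nothing to the right. So all $\beta_{ij}$ vanish, a contradiction.
\end{proof}

\subsection{A wave equation on the space of caps}

For smooth $f$ put $\hat f(p)=\int_{J_p}f$. Integration over caps commutes with the spherical Laplacian, so the divergence theorem on $J_p$ gives $\Delta_c\hat f=\sin^{d-2}r\,\partial_r(\sin^{2-d}r\,\partial_r\hat f)$. This says that
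\begin{equation}\label{wave}
\Box\hat f=0,\quad\text{where $\Box$ is the Laplace--Beltrami operator of }\ \mathfrak g=\frac{dr^2-dc^2}{\sin^2r}
\end{equation}
and $dc^2$ is the round metric. The metric $\mathfrak g$ is that of de Sitter space, and its scalar curvature is a nonzero constant. In particular $\Box K_\theta(\cdot,p')=0$ for every $p'$. We next show that these functions generically satisfy no other equation of order at most two.

\begin{definition}\label{regular}
A pair $(\theta,p)$ is \emph{regular} if
\begin{enumerate}[label=(\roman*)]
\item every linear functional on $2$-jets at $p$ that annihilates all $K_\theta(\cdot,p')$, $p'\in\Caps$, is a multiple of $\Box|_p$;
\item $\tilde\Lambda_\theta$ is injective on linear functions;
\item the numbers $1,\theta_1,\dots,\theta_D$ are distinct.
\end{enumerate}
\end{definition}

By analyticity, it makes no difference in (i) if $p'$ only ranges over a nonempty open set.

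\begin{lemma}
Generic pairs $(\theta,p)$ are regular.
\end{lemma}

\begin{proof}
Property (iii) is clearly generic. Properties (i) and (ii) are maximal rank conditions, each witnessed by a finite analytic matrix, so it suffices to check them for $\theta\in(1,\infty)^D$. There (ii) follows from \eqref{inj}.

Let $L$ be a functional as in (i). Applying it to $p\mapsto1_{J_p}$ gives a distribution in the kernel of $\tilde\Lambda_\theta$, which is constant by \eqref{inj}. This distribution vanishes outside $\bar J_p$ and equals $L(1)$ on $J_p$. Hence it is zero, and $L$ has no term of order zero.

Parametrise the caps near $p=(c,r)$ as $\{y:\rho(y)+x_0+x'\cdot y>0\}$, where $\rho(y)=y\cdot c-\cos r$ and $(x_0,x')\in\R\times c^\perp$. Write $L=L_2(\partial_x)+L_1(\partial_x)$ with $L_j$ homogeneous of degree $j$, and let $y'$ be the projection of $y$ to $c^\perp$. Then
\[
L_2(1,y')\,\delta'(\rho)+L_1(1,y')\,\delta(\rho)=0.
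\]
Multiplying by $\rho$ shows that $L_2(1,y')=0$ whenever $|y'|=\sin r$, which determines $L_2$ up to a factor. If $L_2=0$, then $L_1(1,y')=0$ on the same set, so $L_1=0$. Thus the functionals in question form a space of dimension at most one, and $\Box|_p$ belongs to it.
\end{proof}

\begin{proposition}\label{rigid}
Let $n\ge3$, and let $\phi_i\colon U_i\to\Caps$, $1\le i\le n$, be analytic local diffeomorphisms on nonempty connected open sets $U_i\subset\Caps$. Suppose that $(\theta,p)$ and $(\theta',\phi_i(p))$ are regular for $p\in U_i$, and that
\[
g_\theta(p,p')=g_{\theta'}\big(\phi_i(p),\phi_j(p')\big)\qquad\text{for }p\in U_i,\ p'\in U_j,\ i\ne j.
\]
Then there is $R\in\Sy$ with $\theta'=R\theta$ and $\phi_i=R$ for all $i$.
\end{proposition}

\begin{proof}
By analyticity we may shrink each $U_i$ to a small product set. With $\mu_i=(a/a\circ\phi_i)^{1/2}$, the hypothesis reads
\begin{equation}\label{equiv}
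K_\theta(p,p')=\mu_i(p)\mu_j(p')K_{\theta'}\big(\phi_i(p),\phi_j(p')\big).
\end{equation}
Fix $i$ and drop it from the notation.

\emph{Step 1: $\phi$ is conformal and $\mu$ is constant.} By \eqref{wave} and \eqref{equiv}, the functional $h\mapsto\Box(\mu\cdot h\circ\phi)(p)$ on $2$-jets at $\phi(p)$ annihilates $K_{\theta'}(\cdot,p'')$ for $p''$ in an open set. It is therefore a multiple of $\Box|_{\phi(p)}$. In other words, there is a function $\beta$ such that $\Box(\mu h)=\beta\,\Box_{\phi^*\mathfrak g}h$ for all smooth $h$ on $U$. Comparing principal parts gives $\phi^*\mathfrak g=\pm e^{2\omega}\mathfrak g$, where $\pm e^{2\omega}=\beta/\mu$. Consequently
\[
\Box(\mu h)=\mu\big(\Box h+(d-2)\langle d\omega,dh\rangle_{\mathfrak g}\big),
\]
and the lower order terms give $2\,d\mu=(d-2)\mu\,d\omega$ and $\Box\mu=0$. If $d=2$, then $\mu$ is constant. If $d\ge3$, the signature forces the sign $+$, and $\mu$ is a constant multiple of $e^{(d-2)\omega/2}$. The transformation law of scalar curvature is then
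\[
e^{2\omega}\,\mathrm{Scal}_{\phi^*\mathfrak g}=\mathrm{Scal}_{\mathfrak g}-\frac{4(d-1)}{d-2}\,\frac{\Box\mu}\mu.
\]
Both curvatures equal the same nonzero constant, so $\omega=0$ and again $\mu$ is constant.

\emph{Step 2: $\phi$ is orthogonal.} Since $a\circ\phi=\mu^{-2}a$, the radius of $\phi(c,r)$ is an increasing function $f(r)$ of $r$ alone. As $\phi$ preserves orthogonality, it also preserves the direction $\partial_r$, so $\phi(c,r)=(\chi(c),f(r))$. Conformality gives $\chi^*dc^2=f'(r)^2dc^2$, whence $f'$ is a constant $C>0$.

If $d\ge3$, then $\omega=0$ means $\sin f(r)=C\sin r$. Differentiating once and twice gives $\cos f=\cos r$ and $C=1$, so $f(r)=r$.

If $d=2$, then $a=2r$ and, regarding $c$ as an angle, $\phi(c,r)=(\pm Cc+\mathrm{const},Cr)$. The formula $\hat f(c,r)=\int_{c-r}^{c+r}f$ extends $K_\theta$ and $K_{\theta'}$ analytically to $\R^2\times\R^2$, and \eqref{equiv} persists there. The set of $r\in\R$ for which $K_\theta((c,r),p')=0$ for all $c,p'$ is exactly $\pi\mathbb Z$. Indeed, it contains $\pi\mathbb Z$ because $\tilde\Lambda_\theta1=0$, and the converse follows from (ii) and
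\[
\int_0^{2\pi}K_\theta((c,r),p')\cos c\,dc=2\sin r\,\langle\tilde\Lambda_\theta\cos,1_{J_{p'}}\rangle.
\]
The same holds for $\theta'$, so $C\pi\mathbb Z=\pi\mathbb Z$ and $C=1$.

In both cases $f(r)=r$, $\mu=1$, and $\chi$ is a local isometry of the sphere. Thus each $\phi_i$ is given by some $R_i\in O(d)$.

\emph{Step 3: conclusion.} Let $R\in O(d)$ act on functions by $h\mapsto h\circ R^{-1}$. By analyticity, \eqref{equiv} holds for all caps, and their indicators span a dense subspace of $L^2$. Hence $R_j\tilde\Lambda_\theta=\tilde\Lambda_{\theta'}R_i$ for $i\ne j$. Given $i$ and $i'$, choose $j$ different from both to get $\tilde\Lambda_{\theta'}(R_i-R_{i'})=0$. By (ii), all $R_i$ equal one map $R$. Then $\Lambda_{\gamma_{\theta'}}=\Lambda_{\gamma_\theta\circ R^{-1}}$, and Lemma \ref{unique} gives $\gamma_{\theta'}=\gamma_\theta\circ R^{-1}$. By (iii) this function takes $D+1$ distinct values, so $R$ permutes the cells.
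\end{proof}

\section{Finite number of electrodes}

We now follow the generic rank of $dG$ as electrodes and cells are added one at a time.

\subsection{Adding an electrode}

Let $n(M)$ be the generic dimension of $\ker dG_M$.

\begin{proposition}\label{addelectrode}
We have $n(d+1)\le D+d(d+1)/2$, and $n(M+1)\le n(M)$ for $M\ge d+1$. If $\Sy$ is finite, the second inequality is strict unless $n(M)=0$.
\end{proposition}

\begin{proof}
Write $d_1g_\theta$ for the differential in the first cap. A tangent vector $(\dot\theta,\dot p_1,\dots,\dot p_M)$ lies in $\ker dG_M$ if and only if, for all $i,j$,
\begin{equation}\label{flex}
\partial_\theta g_\theta(p_i,p_j)\dot\theta+d_1g_\theta(p_i,p_j)\dot p_i+d_1g_\theta(p_j,p_i)\dot p_j=0.
\end{equation}
If $(\theta,p)$ is regular, no nonzero functional of order at most one annihilates all $K_\theta(\cdot,p')$. Hence, for every nonempty open $U\subset\Caps$,
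\begin{equation}\label{span}
\operatorname{span}\{d_1g_\theta(p,p'):p'\in U\}=T_p^*\Caps.
\end{equation}
At a generic point of $\Xi_M$ it follows that, for each $i$, any $d$ of the covectors $d_1g_\theta(p_i,p_j)$, $j\ne i$, form a basis. So \eqref{flex} determines $\dot p_i$ from $\dot\theta$ and any $d$ other $\dot p_j$. Forgetting an electrode therefore maps $\ker dG_{M+1}$ injectively into $\ker dG_M$, and $n(M+1)\le n(M)$. For $M=d+1$, the $d(d+1)/2$ equations \eqref{flex} with $j<i$ form a block triangular system of full row rank. This gives the bound on $n(d+1)$.

Now let $\Sy$ be finite, and suppose that $n(M+1)=n(M)>0$. Work near a point of $\Xi_{M+3}$ at which the preceding generic properties, regularity and maximality of rank hold for every subset of the electrodes. There, each kernel vector for $M$ of the electrodes extends uniquely to any one further electrode. Choose a nowhere vanishing local analytic vector field $Y$ on $\Xi_M$ with values in $\ker dG_M$. For $l=1,2,3$, let $Y_l(\xi,p_{M+l})$ be the vector that extends $Y(\xi)$ to electrode $M+l$. It is analytic by Cramer's rule.

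We claim that $(Y,Y_1,Y_2,Y_3)\in\ker dG_{M+3}$. Only \eqref{flex} for the pairs $(M+l,M+l')$ with $l\ne l'$ has to be checked. The restriction of $(Y,Y_l)$ to the $M$ electrodes $2,\dots,M,M+l$ extends to electrode $M+l'$. The extending vector is determined by $\dot\theta$ and $\dot p_2,\dots,\dot p_{d+1}$, and so equals $Y_{l'}$. This proves the claim.

The flow of this vector field preserves $G_{M+3}$. Fix the initial point $\xi\in\Xi_M$ of the first block, and let $\xi(t)=(\theta(t),\mathbf p(t))$ be its trajectory. The three further electrodes then move by local diffeomorphisms $\phi_{l,t}$, each depending only on its own initial position. Proposition \ref{rigid} gives $R_t\in\Sy$ with $\phi_{l,t}=R_t$ and $\theta(t)=R_t\theta$. By continuity and finiteness, $R_t=I$. Thus $g_\theta(p_i(t),p')$ is independent of $t$ for $i\le M$ and $p'$ in an open set, and \eqref{span} gives $\dot p_i(0)=0$. So $Y(\xi)=0$, a contradiction.
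\end{proof}

\subsection{Adding a cell}

Put $Q_k=\bar\Omega_1\cup\dots\cup\bar\Omega_k$ and $Q_0=\emptyset$.

\begin{lemma}\label{order}
The cells can be numbered so that each $\Omega_k$ has an exposed point $q$ with $[q,q^*]\cap Q_{k-1}=\emptyset$.
\end{lemma}

\begin{proof}
We assign the numbers in decreasing order. Suppose that $k$ cells remain. The open rays from the origin that meet one of them form a nonempty open set of directions. Almost every ray misses $\Sigma$, since radial projection is locally Lipschitz away from the origin. By Sard's theorem, almost every ray is also transversal to $\Gamma\setminus\Sigma$. On a ray with all three properties, let $q$ be the outermost point in the closure of a remaining cell. At $q$ the ray crosses $\Gamma$ transversally, and the outer side does not belong to a remaining cell. So the inner side does, and no other remaining cell has $q$ in its closure. Give this cell the number $k$.
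\end{proof}

Fix this numbering and $M$, and let $m=M(M+1)/2$. Setting $\theta_{k+1}=\dots=\theta_D=1$ gives the model with cells $\Omega_1,\dots,\Omega_k$, which again satisfies \ref{h1}. Let $\rho_k$ be the generic rank of its Jacobian in $(\theta_1,\dots,\theta_k,\mathbf p)$, and $\rho_k'$ the generic rank of its Jacobian in $(\theta_1,\dots,\theta_k)$ alone. Note that $\rho_0=\rho_0'=0$.

\begin{proposition}\label{addcell}
For $1\le k\le D$ we have $\rho_k\ge\min\{m,\rho_{k-1}+1\}$ and $\rho_k'\ge\min\{m,\rho'_{k-1}+1\}$.
\end{proposition}

\begin{proof}
Let $\rho=\rho_{k-1}$, and fix $\theta=(\theta_1,\dots,\theta_{k-1},1,\dots,1)$ at which this rank is attained for some $\mathbf p$. Clearly $\rho_k\ge\rho$. Suppose that $\rho_k=\rho<m$.

Index the rows of the Jacobian by the pairs $i\le j$. Its \emph{old} columns are the derivatives in $\theta_1,\dots,\theta_{k-1}$, along the fields $r_n\partial_{r_n}$, and along a basis of the infinitesimal rotations of each $c_n$; these fields span the tangent spaces of $\Caps^M$. The \emph{new} column is the derivative in $\theta_k$. Divide row $(i,j)$ by $(r_ir_j)^{(d-1)/2}$ and pass to the variables $s_n=r_n^2$.

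By \eqref{diff} and \eqref{lin}, the divided versions of $G^{ij}$ and of $\partial_{\theta_l}G^{ij}$, $l<k$, are bounded bilinear forms in $E_{c_i,s_i},E_{c_j,s_j}\in L^2(Q_{k-1};\R^d)$. On the divided entry, $r_n\partial_{r_n}$ acts as $2s_n\partial_{s_n}+\frac{d-1}2(\delta_{ni}+\delta_{nj})$. By Lemma \ref{continuation}, all old columns thus extend analytically to $\mathcal U(Q_{k-1})^M$. The new column has entries
\[
H_{ij}=\int_{\Omega_k}(I+T_\theta)E_{c_i,s_i}\cdot(I+T_\theta)E_{c_j,s_j},
\]
which extend analytically to the smaller set $\mathcal U(Q_k)^M$.

Choose a $\rho\times\rho$ minor of the old columns that is not identically zero (the empty minor being $1$). Border it with one further row and with the new column. The resulting determinant vanishes identically, and expansion along the new column gives
\[
\sum_{i\le j}A_{ij}H_{ij}=0\quad\text{on }\mathcal U(Q_k)^M.
\]
Here the $A_{ij}$ are analytic on the connected set $\mathcal U(Q_{k-1})^M$, and one of them is, up to sign, the chosen minor.

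The point $q$ from Lemma \ref{order} belongs to $\mathcal U(Q_{k-1})$. Since $T_\theta E$ only depends on $E|_{Q_{k-1}}$, the field $W_x=T_\theta\nabla v_x$ is analytic in $x$ near $q$, with values in $L^2$. Near $(q,\dots,q)$, the entry $H_{ij}$ is therefore a positive analytic multiple of the function $H(x_i,x_j)$ of Proposition \ref{independent}. By that proposition all $A_{ij}$ vanish near $(q,\dots,q)$, hence identically, which is a contradiction.

Omitting the electrode columns throughout proves the claim for $\rho_k'$.
\end{proof}

\section{Proof of the main theorems}\label{proofs}

\subsection{Information matrix and identifiability}

\begin{proof}[Proof of Theorem \ref{rank}]
Apply Proposition \ref{addelectrode} to the model with the single cell $\Omega_1$, whose symmetry group is finite by \ref{h2}. Its generic nullity is at most $1+d(d+1)/2$ for $d+1$ electrodes, and it drops with each further electrode until it reaches zero. It therefore vanishes for $M\ge d+2+d(d+1)/2$, that is, for $M>(d+1)(d+2)/2$. Hence $\rho_1=1+dM$, and Proposition \ref{addcell} gives $\rho_D\ge\min\{m,D+dM\}$. The reverse inequality is trivial.

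The equality $\rho_1=1+dM$ also shows that $\partial_{\mathbf p}G$ is injective at some point of $\Xi_M$, and hence generically. So at a generic point every nonzero vector in $\ker dG$ has $\dot\theta\ne0$. If $M<M_*$, such vectors exist, and the constant rank theorem provides the curve.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
By Theorem \ref{rank} we have $n(M-1)=0$. Let $\mathrm{pr}_i\colon\Xi_M\to\Xi_{M-1}$ forget the $i$-th electrode. Choose an open set $\Xi^\circ\subset\Xi_M$ of full measure on which, for all $i$, the pair $(\theta,p_i)$ is regular and $dG_{M-1}$ is injective at $\mathrm{pr}_i\xi$. Then $G$ is an immersion on $\Xi^\circ$. Cover $\Xi^\circ$ by countably many open subsets $O_\alpha$ on which $G$ is an analytic embedding.

We discard two null sets. First, $G(\Xi_M\setminus\Xi^\circ)$ has zero Hausdorff measure of dimension $D+dM$, because $G$ is locally Lipschitz. Its preimage in each $O_\alpha$ is therefore null, and for almost every $\xi$ the whole fibre through $\xi$ lies in $\Xi^\circ$. Second, near each of its points the set $A_{\alpha\beta}=O_\alpha\cap G^{-1}(G(O_\beta))$ is the zero set of an analytic map. Its non-interior points thus form a null set.

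Let $\xi$ avoid these null sets, and let $G(\xi')=G(\xi)$. Then $\xi\in O_\alpha$ and $\xi'\in O_\beta$ for some $\alpha,\beta$, and $\xi$ is interior to $A_{\alpha\beta}$. So $F=(G|_{O_\beta})^{-1}\circ G$ is an analytic local diffeomorphism near $\xi$, with $F(\xi)=\xi'$ and $G\circ F=G$. In particular,
\[
G_{M-1}\circ\mathrm{pr}_i\circ F=G_{M-1}\circ\mathrm{pr}_i,\qquad i=1,\dots,M.
\]
The right side does not depend on $p_i$, and $dG_{M-1}$ is injective at the points concerned. Hence $\mathrm{pr}_i\circ F$ does not depend on $p_i$ either. As this holds for every $i$, freezing $\theta$ gives
\begin{equation}\label{split}
F(\theta,p_1,\dots,p_M)=\big(\theta',\phi_1(p_1),\dots,\phi_M(p_M)\big),
\end{equation}
with $\theta'$ constant and each $\phi_i$ a local diffeomorphism. Proposition \ref{rigid} now yields $\xi'=R\xi$ with $R\in\Sy$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{known}]
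Proposition \ref{addcell} gives $\rho_D'=\min\{D,m\}$. If $M(M-1)/2\ge D$, the map $(\theta,\mathbf p)\mapsto(G(\theta,\mathbf p),\mathbf p)$ is thus generically an immersion already for $M-1$ electrodes. Applied to this map, the preceding proof leads to \eqref{split} with $\phi_i=\mathrm{id}$. So $g_\theta=g_{\theta'}$ on an open subset of $\Caps^2$, hence everywhere, and Lemma \ref{unique} gives $\theta'=\theta$.
\end{proof}

\subsection{Posterior asymptotics}

With identifiability in hand, the remaining argument is the classical one (cf.\ \cite[Chapter 10]{vdV98}).

\begin{proof}[Proof of Theorem \ref{bvm}]
For almost every $\xi_0$, the matrix $\N_{\xi_0}$ is invertible, the fibre through $\xi_0$ is $\Sy\xi_0$, and $\pi$ is continuous at each point of this fibre. Moreover the centres $c_i$ span $\R^d$, so the points $R\xi_0$ are distinct. Put $\delta(\xi)=G(\xi)-G(\xi_0)$. Choose a small coordinate ball $U$ about $\xi_0$ whose images $RU$ are disjoint, and on which $|\delta(\xi)|$ is comparable to $|\xi-\xi_0|$.

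Let $N_i$ be the number of $n\le N$ with $X_n=i$, and let $\mathcal W_N^{ij}$ be $N^{-1/2}$ times the sum of the $j$-th noise components over these $n$. The log-likelihood $\ell_N$ satisfies
\[
\ell_N(\xi)-\ell_N(\xi_0)=\sqrt N\sum_{i,j}\mathcal W_N^{ij}\delta^{ij}(\xi)-\frac12\sum_{i,j}N_i\,\delta^{ij}(\xi)^2.
\]
Up to an event of arbitrarily small probability, we may assume that $|\mathcal W_N|\le C$ and $|N_i/N-1/M|\le CN^{-1/2}$. On the compact set $\operatorname{supp}\pi\setminus\bigcup_RRU$, the function $|\delta|$ is bounded below. The integral of $e^{\ell_N-\ell_N(\xi_0)}\pi$ over this set is therefore exponentially small in $N$.

On $RU$, write $\xi=R(\xi_0+h/\sqrt N)$, and use that $\ell_N$ and the reference measure are $\Sy$-invariant. As a function of $h$, extended by zero, $e^{\ell_N-\ell_N(\xi_0)}\pi$ is bounded by $C'e^{C'|h|-c'|h|^2}$ with $c'>0$. By Taylor expansion, its difference from
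\[
\pi(R\xi_0)\exp\Big(h\cdot N^{-1/2}\sum_n\dot\ell_{\xi_0}(Y_n,X_n)-\frac12h^T\N_{\xi_0}h\Big)
\]
tends to zero locally uniformly, and hence in $L^1(dh)$. The displayed function is a multiple of the normal density with mean $\sqrt N(\Psi_N-\xi_0)$ and covariance $\N_{\xi_0}^{-1}$. The multiple is $\pi(R\xi_0)$ times a factor that is independent of $R$ and bounded above and below. The density of the reference measure in the chart is continuous and positive, so normalising gives the claim.
\end{proof}

\begin{remark}\label{weak}
Suppose that \ref{h2} is replaced by finiteness of $\Sy$. For $M=M_*$, the one-cell model still has generic nullity at most $1+d(d+1)/2$, by the first part of Proposition \ref{addelectrode}. Proposition \ref{addcell} passes this bound on to $n(M_*)$, and the second part of Proposition \ref{addelectrode} then gives $n(M)=0$ for $M\ge M_*+1+d(d+1)/2$. So Theorems \ref{global} and \ref{bvm} hold, with the same proofs, for $M\ge M_*+2+d(d+1)/2$.
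\end{remark}

\begin{thebibliography}{99}

\bibitem{AbNi19} K.~Abraham and R.~Nickl. On statistical Calder\'on problems. \emph{Math. Stat. Learn.} 2 (2019), 165--216.

\bibitem{AAFS26} G.~S.~Alberti, N.~Aroua, A.~Felisi and M.~Santacesaria. Improved sample complexity for the Calder\'on problem with finite measurements. arXiv:2612.22476.

\bibitem{APSS26} G.~S.~Alberti, D.~Poletti, S.~Sanna and M.~Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

\bibitem{ASS26} G.~S.~Alberti, S.~Sanna and M.~Santacesaria. Inverse problems with a single random experiment. arXiv:2612.13517.

\bibitem{Boh23} J.~Bohr. A Bernstein--von-Mises theorem for the Calder\'on problem with piecewise constant conductivities. \emph{Inverse Problems} 39 (2023), 015002.

\bibitem{DHHS12} J.~Dard\'e, H.~Hakula, N.~Hyv\"onen and S.~Staboulis. Fine-tuning electrode information in electrical impedance tomography. \emph{Inverse Probl. Imaging} 6 (2012), 399--421.

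\bibitem{Geb08} B.~Gebauer. Localized potentials in electrical impedance tomography. \emph{Inverse Probl. Imaging} 2 (2008), 251--269.

\bibitem{HHH11} H.~Hakula, L.~Harhanen and N.~Hyv\"onen. Sweep data of electrical impedance tomography. \emph{Inverse Problems} 27 (2011), 115006.

\bibitem{Har19} B.~Harrach. Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes. \emph{Inverse Problems} 35 (2019), 024005.

\bibitem{Har26} B.~Harrach. Identifying piecewise polynomial conductivities with a single boundary measurement. arXiv:2612.09272.

\bibitem{Ike98} M.~Ikehata. Reconstruction of the shape of the inclusion by boundary measurements. \emph{Comm. Partial Differential Equations} 23 (1998), 1459--1474.

\bibitem{Isa88} V.~Isakov. On uniqueness of recovery of a discontinuous conductivity coefficient. \emph{Comm. Pure Appl. Math.} 41 (1988), 865--877.

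\bibitem{KoVo85} R.~V.~Kohn and M.~Vogelius. Determining conductivity by boundary measurements II. Interior results. \emph{Comm. Pure Appl. Math.} 38 (1985), 643--667.

\bibitem{KLO05} V.~Kolehmainen, M.~Lassas and P.~Ola. The inverse conductivity problem with an imperfectly known boundary. \emph{SIAM J. Appl. Math.} 66 (2005), 365--383.

\bibitem{LeRi08} A.~Lechleiter and A.~Rieder. Newton regularizations for impedance tomography: convergence by local injectivity. \emph{Inverse Problems} 24 (2008), 065009.

\bibitem{Nic23} R.~Nickl. \emph{Bayesian Non-linear Statistical Inverse Problems}. EMS Press, 2023.

\bibitem{DLMF} F.~W.~J.~Olver et al.\ (eds.). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{SGA06} M.~Soleimani, C.~G\'omez-Laberge and A.~Adler. Imaging of conductivity changes and electrode movement in EIT. \emph{Physiol. Meas.} 27 (2006), S103--S113.

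\bibitem{Son02} E.~D.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12 (2002), 553--583.

\bibitem{Tan15} S.~Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B} 113 (2015), 123--140.

\bibitem{vdV98} A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
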